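# DP-PSI on Short Noisy Identifiers: Blocking or Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private set intersection (DP-PSI) comes in two forms, according to whether the parties hold (a) identical or (b) noisy identifiers for a common user. In case (a), if differential privacy (DP) is the only requirement, one message with a constant privacy budget suffices, and no cryptography is needed. We give an asymptotic answer for case (b) under three assumptions. The sender's $n$ records are independent draws from an arbitrary population. The receiver's identifier has $d=O(\log n)$ fields over a fixed alphabet. Given the user, the fields are independent, and each takes every value with at least constant probability.

The benchmark is a *blocking* protocol, which assigns records to public blocks and then sub-samples and up-samples the blocks. First, the recall of every one-message $(\epsilon,\delta)$-DP protocol, less a term for its false positives, is at most $\delta+o(1)$ above the recall of blocking with parameters relaxed by factors $n^{o(1)}$. Second, a semi-honest, computationally private protocol whose recall minus false-positive rate noticeably exceeds this benchmark yields oblivious transfer (OT). This holds for any number of rounds, provided that $\delta\le 1/n$, the receiver's budget is at most a small constant times $d$, and $n$ is large but fixed as the security parameter grows. Third, for i.i.d. fields that permit non-private linkage, the information bottleneck curve gives a sharp threshold $\epsilon^*=\Theta(\log n)$. Above it we find the optimal false-positive exponent of one-message protocols. Below it, under the same provisos, a useful protocol exists if and only if OT does.

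## I. Noisy-Identifier PSI Preliminaries

Du et al. [1] modify the Diffie–Hellman PSI protocol of [2] so that the receiver obtains a randomized intersection. Common records are sub-sampled, other records are up-sampled, and the two rates differ by a factor $e^\epsilon$. Patel et al. [3] obtain membership answers with the same ratio from a single DP message. That message protects unmatched records by DP only, whereas [1] hides them cryptographically.

Both protocols compare identifiers for equality. Independently collected records often disagree, and protocols for that case, such as [4], [5], rely on secure computation. We ask whether they must, even when only DP is required.

We model errors by conditional independence, as is customary in record linkage [6]. Fix an integer $k\ge2$ and a constant $w>0$ throughout.

**Definition 1 (Population).** A population with $d$ fields consists of a distribution $P$ on a finite set $\mathcal X$ and, for each $x\in\mathcal X$, a product distribution $W(\cdot|x)=\prod_{i\le d}W_i(\cdot|x)$ on $[k]^d$ with all $W_i(s|x)\ge w$.

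The sender stores $x$, and the receiver sees a noisy identifier $y\sim W(\cdot|x)$. Nothing is assumed about $P$, so attributes may be arbitrarily correlated across the population. For a measure $f$ on $\mathcal X$ write $fW=\sum_x f(x)W(\cdot|x)$, and put $Q=PW$. With dist denoting Hamming distance,

$$Q(y)\ge w^d,\qquad Q(y')\le w^{-\mathrm{dist}(y,y')}Q(y). \tag{1}$$

**Definition 2 (Linkage experiment).** The sender holds independent $x_1,\dots,x_n\sim P$. A *member* is a pair $(x,y)$, where $x=x_J$ for a secret uniform index $J$ and $y\sim W(\cdot|x)$. A *non-member* is a pair $(x^*,y^*)$ with the same law, independent of the sender's records. The receiver holds one identifier and decides whether to put it in the intersection.

The recall $\mathsf{rec}$ is the probability of including $y$. The false-positive rate $\mathsf{fp}$ is the probability of including $y^*$. The advantage is $\mathsf{adv}=\mathsf{rec}-\mathsf{fp}$.

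Our lower bounds also cover larger receiver sets, since the remaining inputs can be sampled publicly. In that case $n$ counts the sender's records that are independent of the receiver's other records.

Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy.

## II. The Blocking Protocol and its Privacy Definition

As in [1], two inputs are neighbors if one record is replaced. A one-message protocol determines the set of identifiers that the receiver would accept, so it suffices to study that set.

**Definition 3 (Release [7]).** An $(\epsilon,\delta)$-DP release maps $n$ records to a random set $Z\subseteq[k]^d$. For neighboring inputs with outputs $Z,Z'$ and every event $\mathcal E$, it satisfies $\Pr[Z\in\mathcal E]\le e^\epsilon\Pr[Z'\in\mathcal E]+\delta$.

For a release, $\mathsf{rec}=\Pr[y\in Z]$ and $\mathsf{fp}=\mathbb E\,Q(Z)$.

**Definition 4 (Blocks).** A *block of level $\alpha$* is a pair $(A,B)$, with $\emptyset\ne A\subseteq\mathcal X$ and $B\subseteq[k]^d$, such that

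$$W(B|x)\ge1-1/d\quad\text{for all }x\in A,\qquad Q(B)\le\alpha\min\{1/n,\ e^\epsilon P(A)\}.$$

A set $R\subseteq\mathcal X$ *contains* the block if $A\subseteq R$. The *coverage* $\kappa(\alpha)=\kappa_{n,\epsilon}(\alpha)$ is the maximum of $\sum_jP(A_j)$ over families of level-$\alpha$ blocks with disjoint sets $A_j$.

### A. Blocking Protocol

The parties agree on a public family $(A_j,B_j)$ attaining $\kappa(\alpha)$.

1. The sender calls block $j$ *occupied* if one of its records lies in $A_j$.
2. It *sub-samples* the occupied blocks, keeping each independently with probability $1-1/d$.
3. It *up-samples* the other blocks, adding each independently with probability $(1-1/d)e^{-\epsilon}$. It sends the resulting set of indices.
4. The receiver accepts every identifier that lies in $B_j$ for some received $j$.

**Lemma 5.** The blocking protocol is $(\epsilon+\ln d,0)$-DP, with $\mathsf{rec}\ge(1-2/d)\kappa(\alpha)$ and $\mathsf{fp}\le2\alpha$.

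The proof is in Appendix A.

Remark:

1. Steps 2 and 3 apply the randomization of [1] to blocks. Quantizing before matching is a standard idea, found also in fuzzy extractors [8] and locality-sensitive filters [9]. Our contribution is the converse.
2. Levels above one are meaningful. A block of level $e^{\gamma d}$ for $(n,\epsilon)$ has level $e^{-\gamma d}$ for $(ne^{-2\gamma d},\epsilon+2\gamma d)$.
3. If $d=O(\log n)$, then $e^{\gamma d}$ is an arbitrarily small power of $n$ when $\gamma$ is small.

For interactive protocols we use computational DP [10].

**Definition 6 (Two-party privacy).** Fix the population and $n$, and let $\lambda$ be the security parameter. A protocol running in time $\mathrm{poly}(\lambda)$ is $(\epsilon_{\mathsf x},\epsilon_{\mathsf y},\delta)$-private if the following holds in honest executions. For neighboring sender inputs and any receiver input, the acceptance probabilities $p,p'$ of any polynomial-size test of the receiver's view satisfy $p\le e^{\epsilon_{\mathsf x}}p'+\delta+\mathrm{negl}(\lambda)$. The same holds with the roles exchanged and with $\epsilon_{\mathsf y}$ in place of $\epsilon_{\mathsf x}$.

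We can now state the two general results.

**Theorem 7 (One-message protocols).** For every $\gamma>0$ there are $c>0$ and $d_0$, depending only on $k,w,\gamma$, with the following property. For every population with $d\ge d_0$ fields, every $n$, every $(\epsilon,\delta)$-DP release and every $\alpha\in(0,1]$,

$$\mathsf{rec}\ \le\ \mathsf{fp}/\alpha+\kappa(\alpha e^{\gamma d})+\delta+e^{-cd}.$$

If $\mathsf{fp}\le e^{-\gamma d}$, take $\alpha=e^{\gamma d}\mathsf{fp}$. Blocking then achieves recall $\mathsf{rec}-\delta-o(1)$ with false-positive rate at most $2e^{2\gamma d}\mathsf{fp}$. Taking $\alpha=1$ instead bounds the advantage by $\kappa(e^{\gamma d})+\delta+e^{-cd}$.

**Theorem 8 (Interactive protocols).** For every $\gamma>0$ there are $c>0$ and $d_0$, depending only on $k,w,\gamma$, with the following property. Fix $n$ and a population with $d\ge d_0$ fields and rational probabilities. Suppose that an $(\epsilon_{\mathsf x},\epsilon_{\mathsf y},\delta)$-private protocol has $\epsilon_{\mathsf y}\le cd$, $\delta\le1/n$ and, for all large $\lambda$,

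$$\mathsf{adv}\ \ge\ \kappa_{n,\epsilon_{\mathsf x}}(e^{\gamma d})+e^{-cd}.$$

Then semi-honest OT exists. If privacy is required against unbounded tests, no such protocol exists.

## III. DP Analysis

### A. Privacy for $X$: the Limit on Recall

Proof sketch for Theorem 7. The posterior of $x_J$ given $Z$ obeys two constraints. By DP, it is essentially at most $e^\epsilon P$. It is also an average of empirical distributions of $n$ independent records, so it inherits uniform convergence over any small family of tests.

- In the *first step*, we define "simple" distributions and show that they have small nets.
- In the *second step*, we find a simple piece inside any smoothed posterior. If the release supports linkage, uniform convergence forces this piece to be small, and a small piece gives a block.
- In the *third step*, a spectral argument removes the remaining factor $e^{o(d)}$ in front of $\mathsf{fp}$.

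*First Step.* Call a law on $\mathbb R^{kd}$ *$\Lambda$-simple* if it is the law, at some time in $(0,\Lambda]$, of a diffusion

$$dz_u=b(z_u)\,du+\sqrt2\,d\mathsf B_u$$

with a deterministic start and a $\Lambda$-Lipschitz drift $b$.

**Lemma 9.** Fix $\Lambda,C_0,\theta>0$.

(a) Under a $\Lambda$-simple law, every $L$-Lipschitz function has variance at most $C(\Lambda)L^2$.

(b) Every family of $\Lambda$-simple laws with second moments at most $C_0d$ has a subfamily of size $\exp(d^{O(1)})$ that is $\theta\sqrt d$-dense in it for the quadratic Wasserstein distance.

The proof is in Appendix B.

*Second Step.* For a constant $M$, embed $y\in[k]^d$ as $\iota(y)=M(e_{y_1},\dots,e_{y_d})\in\mathbb R^{kd}$, where the $e_s$ are unit vectors. For a measure $g$ on $[k]^d$, let $g_t$ be the density of $\sum_y g(y)\,\mathcal N(\iota(y),tI)$. Write $\mathrm{FI}(p\|q)=\mathbb E_p|\nabla\ln(p/q)|^2$ for relative Fisher information.

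**Lemma 10.** For all $M,\theta>0$ there is an integer $N$ such that the following holds for large $d$. Let $g'$ be a probability measure and $g$ a nonzero sub-probability measure on $[k]^d$. There are $t\in\{1+j/N:0\le j\le N\}$ and a $2N^3$-simple law $p$ with

$$\mathrm{FI}(p\|g'_t)\le\theta d,\qquad \mathbb E_p\ln(g_t/g'_t)\le\theta d.$$

The proof is in Appendix C. The lemma is in the spirit of the mixture decompositions of Eldan [11] and Austin [12]. It also uses the fact, exploited in [13], that Langevin dynamics reaches small Fisher information without having to mix.

**Proposition 11.** For every $\gamma>0$ there are $c,d_0>0$, depending only on $k,w,\gamma$, such that the following holds for $d\ge d_0$ and $h\ge\gamma d$. If $R$ contains no block of level $e^{-h+\gamma d}$, every $(\epsilon,\delta)$-DP release satisfies

$$\Pr[y\in Z,\ x\in R]\le e^h\,\mathsf{fp}+\delta+e^{-cd}.$$

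The proof is in Appendix D.

*Third Step.* We combine Proposition 11 with the trace method of Arora, Barak and Steurer [14].

**Proposition 12.** For every $\gamma>0$ there are $c,d_0>0$, depending only on $k,w,\gamma$, such that the following holds for $d\ge d_0$. If $R$ contains no block of level $e^{\gamma d}$, every $(\epsilon,\delta)$-DP release satisfies

$$\Pr[y\in Z,\ x\in R]\le\Pr[y^*\in Z,\ x^*\in R]+\delta+e^{-cd}.$$

The proof is in Appendix E.

*Proof of Theorem 7.* Take a maximal disjoint family of blocks of level $\alpha e^{\gamma d}$, and let $R$ be the set it leaves uncovered. Then $R$ contains no such block, and $\Pr[x\notin R]\le\kappa(\alpha e^{\gamma d})$. If $\alpha\le e^{-\gamma d/2}$, apply Proposition 11 with $\gamma/2$ and $h=\ln(1/\alpha)$. Otherwise apply Proposition 12 with $\gamma/2$. ∎

### B. Privacy for $X$ and $Y$: Oblivious Transfer

To prove Theorem 8, the sender publishes a list of identifiers and encodes one secret bit per identifier by its membership. The receiver runs the protocol on one entry and learns a noisy copy of that entry's bit. Privacy for $Y$ partly hides which entry was chosen, and hashing turns this into a well-hidden choice bit. Proposition 12 hides the bits of all the other entries.

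The outline resembles the reduction from private information retrieval to OT [15]. The details are in Appendix F.

### C. Precision and Recall for i.i.d. Fields

Fix a pair $(X,Y)$ on finite alphabets with $P_X>0$ and $P_{Y|X}\ge w$. Let $(x,y)$ consist of $d$ independent copies of it. The information bottleneck curve [16] is

$$\mathrm{IB}(s)=\max\{I(U;Y):\ U-X-Y\text{ is a Markov chain},\ I(U;X)\le s\}.$$

It is concave, nondecreasing and $1$-Lipschitz, and $\mathrm{IB}(0)=0$.

**Theorem 13.** Fix $0<a<I(X;Y)$ and $r\ge0$. Let $n=\lceil e^{ad}\rceil$, $\epsilon=rd$ and

$$E=\mathrm{IB}(a+r)-a.$$

The following hold as $d\to\infty$.

(a) For real $\eta$, the coverage $\kappa(e^{-\eta d})$ tends to $1$ if $\eta<E$, and is $e^{-\Omega(d)}$ if $\eta>E$.

(b) Suppose $E>0$. For $\eta<E$, some $(\epsilon,0)$-DP release has $\mathsf{rec}\to1$ and $\mathsf{fp}\le e^{-\eta d}$. For $\eta>E$, every $(\epsilon,\delta)$-DP release with $\mathsf{fp}\le e^{-\eta d}$ has $\mathsf{rec}\le\delta+e^{-\Omega(d)}$.

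(c) Suppose $E<0$. Every $(\epsilon,\delta)$-DP release has $\mathsf{adv}\le\delta+e^{-\Omega(d)}$. If $P_{XY}$ is rational, there is $c>0$ such that an $(\epsilon,cd,1/n)$-private protocol with $\mathsf{adv}\ge e^{-cd}$, for any one sufficiently large $d$, implies OT.

(d) If OT exists, then for every constant $\epsilon_0>0$ there are $(\epsilon_0,0,0)$-private protocols with $\mathsf{adv}\ge\tanh(\epsilon_0/4)-o(1)$.

The proof is in Appendix G.

When $E>0$, the factor $e^{Ed+o(d)}$ takes the place of $e^\epsilon$ in the precision formula of [1]. The sign of $E$ changes at

$$\epsilon^*=d\,\bigl(\min\{I(U;X):\ U-X-Y,\ I(U;Y)\ge a\}-a\bigr).$$

Each field is a degraded version of an erasure channel with erasure probability $kw$. Hence $\mathrm{IB}(s)\le(1-kw)s$, and $\epsilon^*=\Theta(\ln n)$.

Part (c) is also a privacy guarantee. Below the threshold, an attacker who holds only a noisy copy of a record cannot infer its membership from the release, although $e^\epsilon$ may be a power of $n$.

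## IV. Evaluations

Our evaluation is analytic. Table I gives the threshold for uniform bits, each flipped with probability $s$. With $H$ the binary entropy, the curve is

$$\mathrm{IB}(\ln2-H(t))=\ln2-H(t+s-2ts).$$

As $d/\log n$ grows, $\epsilon^*/\ln n$ tends to $(1-2s)^{-2}-1$.

| Flip probability | $d=2\log_2n$ | $d=4\log_2n$ | Limit |
|---|---|---|---|
| $s=0.05$ | 0.29 | 0.26 | 0.23 |
| $s=0.10$ | 0.81 | 0.63 | 0.56 |

*Table I. The asymptotic ratio $\epsilon^*/\ln n$. With exact identifiers [3], or with OT, a constant budget suffices.*

The closest earlier converses concern identification from compressed databases [17]–[19], where the same curve appears. There each record is compressed separately, and the decoder must name the matching record. A DP release may process all records jointly, and our receiver outputs only one bit. With no privacy constraint, our question becomes that of Wyner's soft covering lemma [20].

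Hashing-based DP releases for near-neighbor queries are given in [21]. The lower bounds of [9] concern restricted data structures, and those of [22] concern space when false negatives are forbidden. OT was known to be necessary for sufficiently accurate DP protocols for XOR [23] and the inner product [24]. We know of no earlier sharp privacy threshold for noisy DP-PSI.

The results have four limits.

- They are asymptotic, and our $d_0$ is very large. They say nothing when $\ln n=o(d)$.
- The blocks depend on the population, and we give no efficient way to find them in general.
- The OT reduction treats $n$ as a constant.
- Some bound on $\epsilon_{\mathsf y}$ is necessary, since the receiver could otherwise send $y$ in the clear. The exact trade-off for $\epsilon_{\mathsf y}>cd$ remains open.

## Appendix

### A. Proof of Lemma 5

Replacing a record empties at most one block and occupies at most one other. In either direction, these two changes multiply the probability of an output by at most $e^\epsilon\cdot d$.

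A member with $x\in A_j$ is accepted with probability at least $(1-1/d)^2$. There are at most $n$ occupied blocks, and they contribute at most $\alpha$ to $\mathsf{fp}$. The other blocks contribute at most $e^{-\epsilon}\sum_jQ(B_j)\le\alpha\sum_jP(A_j)\le\alpha$. ∎

### B. Proof of Lemma 9

Here $C$ depends only on $\Lambda$. Fix the drift, the start and the end time $s$. Let $z(\omega)$ be the endpoint of the solution driven by a continuous path $\omega$ in place of $\mathsf B$. Gronwall's inequality gives

$$|z(\omega)-z(\omega')|\le\sqrt2\,|\omega_s-\omega'_s|+C\int_0^s|\omega_u-\omega'_u|\,du.$$

Let $\mathsf B^m$ interpolate $\mathsf B$ linearly on $m$ equal intervals. Then $z(\mathsf B^m)=\Phi_m(\zeta)$, where $\zeta\in\mathbb R^{mkd}$ is the standard Gaussian vector of normalized increments. Changing $\zeta$ to $\zeta'$ moves the path by at most $\sqrt s\,|\zeta-\zeta'|$ at every time. Hence $\Phi_m$ is $C$-Lipschitz uniformly in $m$. The display also gives

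$$\mathbb E|z(\mathsf B)-\Phi_m(\zeta)|^2\le Ckd/m.$$

Part (a) follows from the Gaussian Poincaré inequality on letting $m\to\infty$.

For (b), the Jacobian of $\Phi_m$ has rank at most $kd$, so its squared Frobenius norm is at most $Ckd$. The Hermite components of $\Phi_m$ of degree above $j$ therefore have total squared $L^2$ norm at most $Ckd/j$. Choose constants $m,j$ such that $z(\mathsf B)$ is within $\theta\sqrt d/4$, in $L^2$, of a polynomial map of degree $j$ in $\zeta$.

These maps lie in a ball of radius $O(\sqrt d)$ in a Hilbert space of dimension $d^{O(1)}$. Partition the ball into $\exp(d^{O(1)})$ cells of diameter $\theta\sqrt d/2$. Keep one member of the family for each cell that is hit. ∎

### C. Proof of Lemma 10

Here $C$ depends only on $k$ and $M$. Write $G_t=g'_t$ and $\ell_t=\ln G_t$, and let $\mathsf H$ denote differential entropy. For $t\in[1,2]$, the Gaussian mixture $G_t$ satisfies

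$$\ell_t\le0,\qquad\nabla^2\ell_t\succeq-I,\qquad|\nabla\ell_t(z)|\le|z|+M\sqrt d,\qquad\int e^{|z|^2/16}G_t\le e^{Cd}.$$

The Donsker–Varadhan inequality and the Gaussian maximum-entropy bound give

$$D(\nu\|G_t)=O(d)\ \Longrightarrow\ \mathbb E_\nu|z|^2,\ \ \mathbb E_\nu|\nabla\ell_t|^2,\ \ \mathsf H(\nu)\ \le\ O(d). \tag{2}$$

Let $N$ be large. Put $\mu=1/N$, $q=1+\mu$ and $\tau=N^{-3}$.

*1) A variational problem.* Define

$$\mathcal F_t(\nu)=q\,\mathbb E_\nu\ell_t+\mathsf H(\nu)=\mu\,\mathbb E_\nu\ell_t-D(\nu\|G_t)=-\mu\mathsf H(\nu)-qD(\nu\|G_t). \tag{3}$$

Its maximum is $\Psi(t)=\ln\int G_t^q$, attained at $\nu^*\propto G_t^q$. We have $\Psi(t)\ge\mathcal F_t(G_t)\ge-C\mu d$, and $D(\nu\|G_t)\le-\mathcal F_t(\nu)$ for every $\nu$. In particular, (2) applies to $\nu^*$.

*2) A near-maximizer with Lipschitz score.* Fix $t$ and drop it from the notation. Consider the Moreau envelope

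$$\psi(z)=\min_{z'}\{\ell(z')+|z-z'|^2/(2\tau)\}.$$

The objective is strongly convex. Its minimizer satisfies $\nabla\psi(z)=\nabla\ell(z')=(z-z')/\tau$. Thus $\psi$ is smooth, with Hessian $\nabla^2\ell\,(I+\tau\nabla^2\ell)^{-1}$ evaluated at $z'$, and $\nabla\psi$ is $1/\tau$-Lipschitz.

Using $\nabla^2\ell\succeq-I$ between $z$ and $z'$, we obtain at every point

$$\ell-\tau|\nabla\ell|^2\le\psi\le\ell,\qquad\langle\nabla\ell,\nabla\psi\rangle\ge(1-\tau)|\nabla\psi|^2. \tag{4}$$

In particular, $|\nabla\psi|\le2|\nabla\ell|$.

Let $\nu_t\propto e^{q\psi}$. By (4) and Jensen's inequality under $\nu^*$,

$$\mathcal F_t(\nu_t)\ge\ln\int e^{q\psi}\ge\Psi(t)-q\tau\,\mathbb E_{\nu^*}|\nabla\ell|^2\ge\Psi(t)-C\tau d. \tag{5}$$

Hence $D(\nu_t\|G_t)\le Cd/N$. Put

$$S_t=\mathbb E_{\nu_t}|\nabla\ell|^2,\qquad S'_t=\mathbb E_{\nu_t}|q\nabla\psi|^2.$$

Both are at most $Cd$ by (2). Expanding the square and using (4),

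$$\mathrm{FI}(\nu_t\|G_t)\le S_t-S'_t+2q(\mu+\tau)\,\mathbb E_{\nu_t}|\nabla\psi|^2\le S_t-S'_t+Cd/N. \tag{6}$$

*3) Choosing $t$.* Let $s=1/N$, and let $t$ and $t+s$ be consecutive grid points.

First add $\mathcal N(0,sI)$ noise to $\nu_t$. Relative entropy to the corresponding $G$ does not increase. By de Bruijn's identity and the monotonicity of Fisher information, entropy increases by at most $sS'_t/2$. The last form of (3), together with (5), gives

$$\Psi(t+s)\ge\Psi(t)-C\tau d-\mu sS'_t/2.$$

Next draw $z\sim\nu_{t+s}$, and then draw $z^-$ from the posterior density

$$G_t(z^-)\,\mathcal N(z,sI)(z^-)\big/G_{t+s}(z).$$

This posterior has mean $z+s\nabla\ell_{t+s}(z)$. Its relative entropy to $\mathcal N(z,sI)$ is therefore at least $s|\nabla\ell_{t+s}(z)|^2/2$. That relative entropy equals $\mathbb E[\ell_t(z^-)|z]-\ell_{t+s}(z)$. The posterior kernel carries $G_{t+s}$ to $G_t$, so it does not increase relative entropy to $G$ either. The middle form of (3) gives

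$$\Psi(t)\ge\Psi(t+s)-C\tau d+\mu sS_{t+s}/2.$$

The two inequalities imply $S_{t+s}\le S'_t+Cd/N$. Summing over the grid,

$$\sum_{j=1}^N\bigl(S_{1+js}-S'_{1+js}\bigr)\le S'_1+Cd\le Cd.$$

By (6), some grid point $t$ has $\mathrm{FI}(\nu_t\|G_t)\le Cd/N$. Fix it, and write $\nu=\nu_t$.

*4) Splitting $\nu$ into simple laws.* Run the diffusion with drift $\nabla\ln\nu$, which is $2N^3$-Lipschitz, from $z_0\sim\nu$. Let $p_u$ be its law at time $u$ given $z_0$. By stationarity, $\mathbb E\,p_u=\nu$.

The density of $\mathcal N(z_0,2I)$ is at most one, so Girsanov's theorem gives

$$-\mathbb E\,\mathsf H(p_1)\le\mathbb E\,D(p_1\|\mathcal N(z_0,2I))\le S'_t/4.$$

Thus $\mathbb E\,D(p_1\|\nu)=\mathsf H(\nu)-\mathbb E\,\mathsf H(p_1)\le Cd$. The entropy dissipation inequality [25] states that

$$\int_1^{N+1}\mathrm{FI}(p_u\|\nu)\,du\le D(p_1\|\nu).$$

So some $u\le N+1$ has $\mathbb E\,\mathrm{FI}(p_u\|\nu)\le Cd/N$. For that $u$,

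$$\mathbb E\,\mathrm{FI}(p_u\|G_t)\le2\,\mathbb E\,\mathrm{FI}(p_u\|\nu)+2\,\mathrm{FI}(\nu\|G_t)\le Cd/N.$$

Donsker–Varadhan also gives

$$\mathbb E\,\mathbb E_{p_u}\ln(1+g_t/G_t)\le D(\nu\|G_t)+\ln2\le Cd/N+\ln 2.$$

Both quantities being averaged are nonnegative. For large $N$ and $d$, some $z_0$ makes their sum at most $\theta d$. ∎

### D. Proof of Proposition 11

Put $\beta=\gamma/10$. Choose constants in the following order: $M$ with $kw^{-1/2}e^{-M^2/8}\le\beta$; then $0<c<\min\{1,\beta,\beta^2/(2M^4)\}$; then a sufficiently small $\theta$; then $N$ from Lemma 10; and finally $d_0$. The constant $C$ depends only on $k$ and $M$, and "simple" means $2N^3$-simple.

For a function $\xi$ on $\mathbb R^{kd}$, let $\bar\xi(y)$ be its mean under $\mathcal N(\iota(y),tI)$. Write $W_t(\cdot|x)$ for the smoothing of $W(\cdot|x)$. We use two facts, valid for $t\in[1,2]$.

**(F1)** Let $\xi=\ln(g_t/g'_t)$ for nonzero measures $g,g'$. Its gradient is a difference of two posterior means of $\iota(y)$, divided by $t$. Each of its $d$ components in $\mathbb R^k$ therefore has norm at most $M\sqrt2$. So $\xi$ is $M\sqrt{2d}$-Lipschitz, and changing one field changes $\bar\xi$ by at most $2M^2$. By McDiarmid's inequality, under $W(\cdot|x)$ the function $\bar\xi$ deviates from its mean by $\beta d$ or more, in a given direction, with probability less than $e^{-cd}$.

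**(F2)** A mixture of Gaussians $\mathcal N(\cdot,tI)$ with means in a ball of radius $M$ satisfies a log-Sobolev inequality with a constant depending only on $M$ [26]. By tensorization,

$$D(\nu\|W_t(\cdot|x))\le C\,\mathrm{FI}(\nu\|W_t(\cdot|x)).$$

By Herbst's argument [25], the means of an $L$-Lipschitz function under $\nu$ and $W_t(\cdot|x)$ differ by at most $CL\sqrt{D(\nu\|W_t(\cdot|x))}$.

*1) Tests fixed before the data.* For each grid point $t$ and each integer $1\le j\le(M^2+2)d$, consider the simple laws $p$ with $j-1\le D(p\|Q_t)\le j$. Their second moments are $O(d)$, as in (2). Fix a $\theta\sqrt d$-dense subfamily $\mathcal P_{t,j}$ by Lemma 9. For $p\in\mathcal P_{t,j}$ define

$$\omega_p(x)=\int\min\{p/Q_t,\ e^{j+\beta d}\}\,W_t(dz|x).$$

This function takes values in $[0,e^{j+\beta d}]$ and has $P$-mean at most one. A Chernoff bound shows that

$$\frac1n\sum_i\omega_p(x_i)\le2+e^{j+2\beta d}/n \tag{7}$$

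fails with probability at most $\exp(-e^{\beta d})$. There are only $\exp(d^{O(1)})$ tests. So the event $\mathcal G$ that all the inequalities (7) hold has probability at least $1-e^{-d}$.

*2) The posterior.* Exchange $x_J$ with a fresh sample $x^*$, as in the usual proof that DP implies generalization [27]. For every set $\mathcal E$ this gives

$$\Pr[(Z,x_J)\in\mathcal E]\le e^\epsilon\Pr[(Z,x^*)\in\mathcal E]+\delta.$$

Consequently $\mathbb E\sum_x(\Pr[x_J=x|Z]-e^\epsilon P(x))_+\le\delta$. For each value of $Z$ put

$$f(x)=\mathbf 1_R(x)\min\{\Pr[x_J=x,\ \mathcal G\mid Z],\ e^\epsilon P(x)\},\qquad g=fW,\qquad B_0=\{g>e^hQ\}.$$

Then

$$\Pr[y\in Z,\ x\in R]\le\mathbb E\,g(Z)+\delta+e^{-d}\le e^h\,\mathsf{fp}+\mathbb E\,g(B_0)+\delta+e^{-d}.$$

Also, $\sum_xf(x)\omega_p(x)$ is at most the right side of (7), because $J$ is independent of the data and of $Z$.

It suffices to prove $g(B_0)\le2e^{-cd}$ for every $Z$. The proposition then follows with exponent $c/2$. Suppose this bound fails. We construct a forbidden block.

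The set $R'=\{x:W(B_0|x)\ge e^{-cd}\}$ has $f(R')\ge e^{-cd}$. Let $f'$ be $f$ conditioned on $R'$, and put $g'=f'W$. Take $t$ and $p$ from Lemma 10 applied to $g'$ and $g$. Let $\phi=\ln(g_t/Q_t)$.

*3) The function $\phi$ is large for records in $R'$.* For $y\in B_0$ we have $g_t\ge e^hQ(y)\,\mathcal N(\iota(y),tI)$. By (1),

$$Q_t\le Q(y)\,\mathcal N(\iota(y),tI)\prod_i\Bigl(1+w^{-1}\sum_{s\ne y_i}L_{i,s}\Bigr),$$

where $L_{i,s}$ is the Gaussian likelihood ratio of $s$ against $y_i$ in field $i$. Under $\mathcal N(\iota(y),tI)$ we have $\mathbb E\sqrt{L_{i,s}}\le e^{-M^2/8}$. Since $\ln(1+u)\le\sqrt u$, the choice of $M$ gives $\bar\phi(y)\ge h-\beta d$. By (F1),

$$\int\phi\,W_t(dz|x)\ge h-2\beta d\qquad(x\in R'). \tag{8}$$

*4) The law $p$ is nearly a channel output.* Define the joint law

$$\pi(x,z)=p(z)f'(x)W_t(z|x)/g'_t(z).$$

Its $z$-marginal is $p$. Let $\pi_0$ be its $x$-marginal, and put $\tilde p=(\pi_0W)_t$. For each $x$, the ratio $\pi(z|x)/W_t(z|x)$ is proportional to $p/g'_t$. By (F2),

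$$\mathbb E_{x\sim\pi_0}D(\pi(\cdot|x)\|W_t(\cdot|x))\le C\,\mathrm{FI}(p\|g'_t)\le C\theta d.$$

It follows that, for every $M\sqrt{2d}$-Lipschitz $\xi$,

$$D(p\|\tilde p)\le C\theta d,\qquad|\mathbb E_p\xi-\mathbb E_{\tilde p}\xi|\le C\sqrt\theta\,d. \tag{9}$$

Put $h_p=\mathbb E_p\phi$, $D_p=D(p\|Q_t)$ and $\chi=\ln(\tilde p/Q_t)$. By (8) and (9),

$$h_p\ge h-3\beta d,\qquad|D_p-\mathbb E_p\chi|\le C\theta d. \tag{10}$$

Joint convexity gives $\mathbb E_{\tilde p}\chi=D(\tilde p\|Q_t)\le M^2d$. Hence $D_p\le(M^2+1)d$.

*5) The law $p$ occupies little of $Q_t$.* Let $j=\lfloor D_p\rfloor+1$, and take $\hat p\in\mathcal P_{t,j}$ within distance $\theta\sqrt d$ of $p$. Then $\mathbb E_{\hat p}\phi\ge h_p-C\theta d$. By Lemma 9(a), $\phi\ge h_p-\beta d$ with $\hat p$-probability $1-o(1)$.

The positive part of $\ln(\hat p/Q_t)$ has $\hat p$-mean at most $j+1$. By Markov's inequality, $\hat p/Q_t\le e^{j+\beta d}$ with probability at least $1-(j+1)/(j+\beta d)=\Omega(1)$.

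Integrating over the intersection of these two events,

$$\Omega(1)\,e^{h_p-\beta d}\le\int\min\{\hat p/Q_t,\ e^{j+\beta d}\}\,g_t=\sum_xf(x)\omega_{\hat p}(x)\le2+e^{j+2\beta d}/n.$$

The left side is exponentially large, since $h_p\ge7\beta d$. Therefore

$$D_p\ge h_p+\ln n-4\beta d. \tag{11}$$

*6) The block.* Define

$$A=\Bigl\{x\in\operatorname{supp}f':\int\chi\,W_t(dz|x)\ge D_p-\beta d\Bigr\},\qquad B=\{y:\bar\chi(y)\ge D_p-2\beta d\}.$$

By (F1), $W(B|x)\ge1-1/d$ on $A$. Jensen's inequality gives $\sum_yQ(y)e^{\bar\chi(y)}\le\int e^\chi Q_t=1$. Hence

$$Q(B)\le e^{-D_p+2\beta d}. \tag{12}$$

Apply (9) to $|\chi-D_p|$, and use (10) and Lemma 9(a). This gives $\mathbb E_{\tilde p}|\chi-D_p|\le C\sqrt\theta\,d$, so $\pi_0(A)\ge1-C\sqrt\theta/\beta$. By data processing and Lemma 10,

$$\pi_0(A)\ln\frac1{f'(A)}-\ln2\le D(\pi_0\|f')\le D(p\|g'_t)\le D_p-h_p+\theta d.$$

The right side is at most $Cd$. For small $\theta$ it follows that $f'(A)\ge e^{-D_p+h_p-\beta d}$. Thus

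$$e^\epsilon P(A)\ge f(A)\ge e^{-cd}f'(A)\ge e^{-D_p+h_p-2\beta d}. \tag{13}$$

By (10)–(13), $(A,B)$ is a block of level $e^{-h+9\beta d}$ contained in $R$. This is a contradiction. ∎

### E. Proof of Proposition 12

*1) Weak blocks.* There is a constant $\sigma_0\in(0,\gamma)$ such that no nonempty $A\subseteq R$ and $S\subseteq[k]^d$ satisfy

$$W(S|x)\ge e^{-\sigma_0d}\ \text{ on }A,\qquad Q(S)\le e^{\gamma d/2}\min\{1/n,\ e^\epsilon P(A)\}. \tag{14}$$

To see this, let $B$ be the Hamming neighborhood of $S$ of radius $\sqrt{2\sigma_0}\,d$. McDiarmid's inequality for $\mathrm{dist}(\cdot,S)$ gives $W(B|x)\ge1-e^{-\sigma_0d}$ on $A$. By (1), for small $\sigma_0$,

$$Q(B)\le Q(S)\sum_{j\le\sqrt{2\sigma_0}\,d}\binom dj(k/w)^j\le e^{\gamma d/2}Q(S).$$

So $(A,B)$ would be a forbidden block.

*2) Splitting off some noise.* Let the kernel $\mathsf N$ replace each field independently by a uniform value with probability $\tau$. For a small constant $\tau$ we can write $W=W'\mathsf N$, where

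$$W'_i=(W_i-\tau/k)/(1-\tau)\ge w/2,\qquad e^{-\sigma_0d/2}\le W'/W\le e^{\sigma_0d/2}.$$

Generate identifiers along the chain $x\to y'\to y$, and put $Q'=PW'$.

A level-one block for $W'$ contained in $R$ would satisfy (14), so there is none. Proposition 11 therefore applies to $W'$ with slack $\eta$ and $h=\eta d$, for any constant $\eta>0$. Let $\xi_Z:[k]^d\to[0,1]$ be any function determined by $Z$. Thresholding it at a uniformly random level is a DP release, so

$$\mathbb E[\mathbf 1_R(x)\xi_Z(y')]\le e^{\eta d}\,\mathbb E\,Q'(\xi_Z)+\delta+e^{-c(\eta)d}. \tag{15}$$

*3) Few large singular values.* Let $m(y')=\Pr[x\in R\mid y']$. Define $T:L^2(Q)\to L^2(Q')$ by $Tv=m\cdot\mathsf Nv$. Both $T$ and $T^*$ preserve nonnegativity and contract the $L^1$ and $L^2$ norms. Unmarked norms below are $L^2$ norms.

We claim that, for a small constant $\sigma>0$, the number $r$ of singular values of $T$ above $e^{-\sigma d}$ is at most $ne^{-\gamma d/4}$. Suppose not, so that $r\ge1$. Write $\gtrsim$ for an inequality up to a factor $e^{C\sqrt\sigma\,d}$, where $C$ depends only on $k,w,\tau$.

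Let $L=\lceil\sigma^{-1/2}\rceil$. Then

$$\sum_{y'}Q'(y')\,\bigl\|(TT^*)^L(\mathbf 1_{y'}/Q'(y'))\bigr\|^2=\operatorname{tr}(TT^*)^{2L}\gtrsim r.$$

So some $u_0=\mathbf 1_{y'}/Q'(y')$ has iterates $u_j=(TT^*)^ju_0$ with $\|u_L\|^2\gtrsim r$. Since $\|u_0\|^2\le(2/w)^d$, some $j<L$ has $\|u_{j+1}\|\gtrsim\|u_j\|$. Put $u=u_j$ and $v=T^*u$. These functions are nonnegative, and

$$\|v\|_1\le1,\qquad\|v\|\gtrsim\|u\|,\qquad\|v\|^2\gtrsim r.$$

Next we show that $v$ is well predicted by $x$. Condition on $x$. Every entry of the one-field kernel of $\mathsf N$ is at least $\tau/k$. So, acting on functions, $\mathsf N$ is the standard noise operator $T_\rho$ of the product space $W(\cdot|x)$, with $\rho=1-\tau/k$, followed by an $L^2$ contraction.

We use the general hypercontractivity theorem [28, Ch. 10]. For a product space whose factors have all atoms of mass at least $w$, and for $\rho<1$, it gives $p=p(\rho,w)\in(1,2)$ with $\|T_\rho v\|_2\le\|v\|_p$. Put $\bar v(x)=\mathbb E[v(y)|x]$ and $\vartheta=2/p-1$. Apply Cauchy–Schwarz and hypercontractivity given $x$, interpolate $L^p$ between $L^1$ and $L^2$, and apply Hölder's inequality over $x$. This yields

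$$\|v\|^2=\mathbb E[\mathbf 1_R(x)u(y')v(y)]\le\|u\|\,\|\mathbf 1_R\bar v\|^{\vartheta}\,\|v\|^{1-\vartheta}.$$

Hence $\|\mathbf 1_R\bar v\|\gtrsim\|v\|$.

Finally we pass to a level set. Let $s_0=\|\mathbf 1_R\bar v\|^2/4\gtrsim r$ and $S_s=\{v>s\}$. We have $\|\min\{v,s_0\}\|^2\le s_0$ and $v\le w^{-d}$. The triangle inequality gives

$$\int_{s_0}^{w^{-d}}\|\mathbf 1_RW(S_s|\cdot)\|\,ds\ge\tfrac12\|\mathbf 1_R\bar v\|\gtrsim\|v\|.$$

Since $\sqrt{Q(S_s)}\le\|v\|/s$, the integral of $\sqrt{Q(S_s)}$ over the same range is $O(d)\|v\|$. So some nonempty $S=S_s$ with $s\ge s_0$ satisfies

$$\mathbb E[\mathbf 1_R(x)W(S|x)^2]\ge\zeta\,Q(S)\qquad\text{for some }\zeta\gtrsim1.$$

The set $A=\{x\in R:W(S|x)\ge\zeta/2\}$ then has $P(A)\ge\zeta Q(S)/2$. Moreover $Q(S)\le1/s_0\lesssim1/r$. For small $\sigma$, the pair $(A,S)$ satisfies (14). This contradiction proves the claim.

*4) Conclusion.* Let $v_Z$ be the projection of $\mathbf 1_Z$ onto the top $r$ right singular vectors of $T$. Let $t_Z$ be $\mathsf Nv_Z$ clipped to $[0,1]$, and put $e_Z=|\mathsf N\mathbf 1_Z-t_Z|$. Then

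$$Q'(me_Z)\le\|T(\mathbf 1_Z-v_Z)\|\le e^{-\sigma d}.$$

Apply (15) with $\eta=\sigma/3$ and $\xi_Z=e_Z\mathbf 1[m\ge e^{-\eta d}]$. The event $\{x\in R,\ m(y')<e^{-\eta d}\}$ has probability at most $e^{-\eta d}$. Therefore

$$\mathbb E[\mathbf 1_R(x)e_Z(y')]\le\delta+e^{-\Omega(d)}.$$

The functions $\mathsf Nv_Z$ lie in a fixed space of dimension at most $r$. So the level sets of all the functions $\mathbf 1_R(x)t_Z(y')$ form a class of VC dimension at most $r+1$. By the VC inequality, the expected supremum of the difference between their empirical and true means, over $n$ independent pairs $(x_i,y'_i)$, is $O(\sqrt{r/n})$. (If $r=0$, the functions vanish.) Averaging over $J$,

$$\mathbb E[\mathbf 1_R(x)t_Z(y')]\le\mathbb E\,Q'(mt_Z)+O(e^{-\gamma d/8})\le\Pr[y^*\in Z,\ x^*\in R]+e^{-\Omega(d)}.$$

Since $\mathsf N\mathbf 1_Z\le t_Z+e_Z$, adding the last two displays completes the proof. ∎

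### F. Proof of Theorem 8

We use Wullschleger's amplification theorem [29, Chs. 6–7] in the following form. An efficient semi-honest protocol for transferring one of two bits implies OT if three quantities are below a sufficiently small absolute constant. They are its error probability, any efficient sender's advantage on the choice bit, and any efficient receiver's advantage on the unchosen bit. It is standard that no protocol over a noiseless channel achieves this against unbounded parties. It therefore suffices to make all three quantities $o(1)$ as $d\to\infty$.

Let $\Pi$ be the given protocol. Let $c_0$ be the exponent of Proposition 12 for $\gamma/2$, and set

$$c=\min\{c_0/9,\gamma/18\},\qquad K=\lceil e^{6cd}\rceil,\qquad L=\lceil de^{2cd}\rceil.$$

We have $n>e^{\gamma d}$. Otherwise $(\mathcal X,[k]^d)$ would be a block of level $e^{\gamma d}$, and the hypothesis would give $\mathsf{adv}>1$. In particular, $K\le n/2$.

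Let $R$ be the set left uncovered by a maximal disjoint family of blocks of level $e^{\gamma d}$. By hypothesis,

$$\Pr[\Pi\text{ accepts }y,\ x\in R]-\Pr[\Pi\text{ accepts }y^*,\ x^*\in R]\ge e^{-cd}. \tag{16}$$

To *encode a bit $b$* on a pair $(x,y)$, use the record $x$, except when $b=0$ and $x\in R$. In that case use a fresh record from $P(\cdot|R)$. For either bit, the record used has law $P$.

Shuffle this record with $n'-1$ fresh records, and consider any test of the resulting data and $y$. The difference between its acceptance probabilities for $b=1$ and $b=0$ equals the difference on the left of (16), computed for that test, up to an error of $1/\sqrt{n'}$. Indeed, the case $x\notin R$ cancels. When $b=0$ and $x\in R$, the data are independent of $y$ and have density $F/P(R)$ relative to $P^{n'}$, where $F$ is the fraction of records in $R$. The error is thus at most $\mathbb E|F-P(R)|\le1/\sqrt{n'}$.

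The OT sender holds bits $s_0,s_1$, and the receiver holds a choice bit $\beta$. They repeat the following $L$ times independently.

1. The sender samples $K$ independent pairs $(x_j,y_j)$ and uniform bits $b_j$. It sends $y_1,\dots,y_K$.
2. It encodes $b_j$ on pair $j$ for every $j$, adds $n-K$ fresh records, and shuffles.
3. The receiver picks a uniform $i\in[K]$. The parties run $\Pi$ with receiver input $y_i$. Let $o\in\{0,1\}$ be its output.
4. The receiver sends a uniform $H:[K]\to\{0,1\}$ subject to $H(i)=\beta$.
5. The sender sends $m_j=b_j\oplus s_{H(j)}$ for all $j$. The receiver records the vote $m_i\oplus o$.

The receiver outputs the majority vote.

*Correctness.* By (16), each vote equals $s_\beta$ with probability at least $\frac12+\frac14e^{-cd}$. Hoeffding's inequality bounds the error by $e^{-d/8}$.

*The choice bit.* Consider one repetition, and let $V$ be the sender's view before Step 4. For an efficient test $\mathsf D(V,H)\in\{0,1\}$, put

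$$a_V(j)=\mathbb E_H[\mathsf D(V,H)(-1)^{H(j)}],$$

where $H$ is uniform. The test distinguishes the two choice bits with advantage $2|\mathbb E\,a_V(i)|$.

Parseval's identity gives $\sum_ja_V(j)^2\le1$. Each $a_V(j)^2$ is efficiently computable, because $K$ does not depend on $\lambda$. Use privacy for $Y$ to compare with a run on an independent uniform index. For large $\lambda$, this gives

$$\mathbb E\,a_V(i)^2\le e^{\epsilon_{\mathsf y}}/K+2/n=O(e^{-5cd}).$$

A hybrid over the repetitions bounds the total advantage by $O(de^{-cd/2})$.

*The unchosen bit.* Equivalently, sample the $m_j$ uniformly and set $b_j=m_j\oplus s_{H(j)}$. Flipping $s_{1-\beta}$ then flips some bits $b_j$, all with $j\ne i$. We flip them one at a time.

For one such $j$, fix $i$, $H$, the messages $m$, and the other $K-1$ pairs together with their encoded records. An efficient test can simulate the other repetitions. There remain $n'=n-K+1\ge n/2$ records.

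Let $Z$ be the set of identifiers that make the test accept when substituted for $y_j$ in the receiver's view. The run of $\Pi$ does not use $y_j$. The set $Z$ is efficiently computable, and its range does not depend on $\lambda$. So for large $\lambda$ it is an $(\epsilon_{\mathsf x},2/n)$-DP release of the $n'$ records.

For $n'$ records, $R$ contains no block of level $e^{\gamma d/2}$. Apply Proposition 12 to $Z$ and to its complement. Flipping $b_j$ changes the acceptance probability by at most

$$2/n+e^{-c_0d}+1/\sqrt{n'}=O(e^{-9cd}).$$

There are at most $LK$ hybrids, so the total advantage is $O(de^{-cd})$.

If $\Pi$ is private against unbounded tests, all three bounds hold against unbounded parties, which is impossible. ∎

### G. Proof of Theorem 13

Part (a) is a form of the image-size argument of Ahlswede, Gács and Körner [30]. Let $\beta>0$ be small.

*Coverage for $\eta<E$.* Take $U$ attaining $\mathrm{IB}(a+r)$, and let $R$ be any set with $P(R)\ge1/d$. For a sequence $u$, let $A_u$ consist of the $x\in R$ jointly typical with $u$. Let $B_u$ consist of the $y$ jointly typical with $u$, with a slightly wider tolerance. The standard typicality bounds give

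$$W(B_u|x)\ge1-1/d\ \text{ on }A_u,\qquad Q(B_u)\le e^{-(I(U;Y)-\beta)d}.$$

By averaging, some $u$ has $\Pr[x\in A_u\mid u]\ge1/(2d)$. On $A_u$ we have $\Pr[x|u]\le e^{(I(U;X)+\beta)d}P(x)$. Hence $P(A_u)\ge e^{-(a+r+2\beta)d}$, and $R$ contains a block of level $e^{-(E-3\beta)d}$. Removing such blocks greedily covers mass at least $1-1/d$.

*Coverage for $\eta>E$.* We first show that every distribution $\pi$ supported on sequences whose type is close enough to $P_X$ satisfies

$$D(\pi W\|Q)\le d\,\mathrm{IB}\bigl(D(\pi\|P)/d\bigr)+\beta d. \tag{17}$$

Under $\pi$, let $v$ be the conditional law of a uniformly chosen field given the preceding fields. The chain rule and convexity give

$$D(\pi\|P)=d\,\mathbb E D(v\|P_X),\qquad D(\pi W\|Q)\le d\,\mathbb E D(vP_{Y|X}\|P_Y).$$

If $\mathbb Ev=P_X$, then $\mathbb E D(vP_{Y|X}\|P_Y)\le\mathrm{IB}(\mathbb E D(v\|P_X))$ by the definition of IB. Both sides are continuous in the law of $v$, which ranges over a compact set. So the inequality holds up to $\beta$ whenever $\mathbb Ev$, the average type, is close enough to $P_X$. This proves (17).

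Call such sequences typical. Suppose that a block $(A,B)$ of level $e^{-\eta d}$ has at least half of the mass of $A$ on typical sequences. Let $\pi$ be $P$ conditioned on the typical part of $A$, and write $Q(B)=e^{-bd}$. By (1), $b=O(1)$. The block conditions and data processing give

$$b\ge a+\eta,\qquad D(\pi\|P)\le(b-\eta+r)d+\ln2,\qquad D(\pi W\|Q)\ge bd-O(1).$$

By (17) and the Lipschitz property of IB,

$$b\le\mathrm{IB}(b-\eta+r)+\beta+o(1)\le\mathrm{IB}(a+r)+(b-\eta-a)+\beta+o(1).$$

This says $\eta\le E+\beta+o(1)$, which is false for small $\beta$. So the coverage is at most twice the atypical mass, which is $e^{-\Omega(d)}$.

*Part (b).* If $E>0$, then $r>0$. Apply (a) and Lemma 5 with a slightly smaller $r$ and a slightly larger $\eta$. This absorbs the additive $\ln d$ and the factor $2$. For the converse, take $E<\eta'<\eta$, and apply Theorem 7 with $\alpha=e^{-\eta'd}$ and $\gamma<\eta'-E$.

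*Part (c).* Take $0<\gamma<-E$, so that $\kappa(e^{\gamma d})=e^{-\Omega(d)}$. Apply Theorem 7 with $\alpha=1$, and apply Theorem 8, decreasing $c$ if necessary.

*Part (d).* We allow the receiver up to $n$ further records with law $Q$, independent of the sender's records. Each sender record votes for the first receiver record jointly typical with it. For each of its records, the receiver learns whether it received a vote, with the answer flipped independently with probability $1/(1+e^{\epsilon_0/2})$, rounded up to a nearby dyadic rational.

Replacing a sender record changes at most two of the unflipped bits, so the output is $\epsilon_0$-DP. Since $a<I(X;Y)$, a union bound shows that the tested record's unflipped bit is correct with probability $1-o(1)$. Given OT, the parties can evaluate this functionality securely, with no output to the sender [31]. ∎
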